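# Sharp shot thresholds for quantum support vector machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum support vector machine is usually trained by estimating every entry of its $M\times M$ kernel matrix with the same number of shots and solving the resulting dual program. For the squared hinge loss, Gentinetta, Thomsen, Sutter and Woerner showed that $O(M^{4.67}/\varepsilon^2)$ circuit evaluations give an $\varepsilon$-accurate decision function, assuming a norm bound on the dual solution. We determine the cost of this method at fixed regularization. Its worst case is $\Theta(M^{11/3}/\varepsilon^2)$ under that norm bound and $\Theta(M^4/\varepsilon^2)$ without it. Learning is cheaper: for every feature map, $O(M^3\log M)$ evaluations give a classifier whose primal objective, after rescaling, is within a factor two of optimal. Our main result is an exact phase transition, for independent samples with label noise and kernels that converge to a continuous universal kernel. Below an explicit constant times $M^3$ evaluations, the dual program is unbounded. Above it, every global maximizer is asymptotically Bayes optimal, even where the program is not concave. We compute the limiting decision function, which in general differs from the noiseless one.

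## 1 Introduction

A quantum computer never returns a kernel value exactly. It returns measurement outcomes, and the number of outcomes needed largely sets the cost of a quantum kernel method. The basic example is the quantum support vector machine (QSVM) [1], which has a rigorous advantage on certain constructed problems under a cryptographic assumption [2].

The standard training method estimates each kernel entry from $R$ shots and passes the noisy matrix to a classical solver. For $M$ training points, the analysis of Liu, Arunachalam and Temme [2] gives an $\varepsilon$-accurate decision function from $O(M^6/\varepsilon^2)$ shots in total. Gentinetta, Thomsen, Sutter and Woerner [3] lowered this to $O(M^{4.67}/\varepsilon^2)$, and their experiments suggested that the exponent is essentially tight. Their work leads to three questions.

1. What is the true exponent?
2. What happens when the noise makes the program nonconcave? The experiments on $\varepsilon$-scaling in [3] use at least $10^9$ shots per entry to avoid this.
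3. How is $\varepsilon$ related to generalization? This is posed as an open problem in [3].

We address all three for the standard method. We find the exponent in the worst case, and we show that a good classifier costs much less than a faithful copy of the noiseless one. For random data with label noise and a universal limiting kernel, we solve the noisy program exactly as $M\to\infty$.

Anai et al. [4] prove a generalization guarantee with $O(M^4\log M)$ training shots when the regularization grows linearly in $M$. Other work changes the method, by repairing the matrix [5], making the program robust [6], or acquiring entries adaptively [7–9]. The cost of inference is studied in [10]. We know of no earlier matching bounds or exact threshold for the dual program of [3].

Our proof of the threshold follows a strategy that Montanari and Richard [11] used for nonnegative principal component analysis: a Gaussian comparison is matched by an iteration of the type introduced by Bolthausen [12]. The comparison for unequal variances is close to one of van Handel [13]. Without its kernel term, our program describes equilibria of random Lotka–Volterra systems [14], which were analyzed rigorously in [15, 16] under conditions that ensure concavity. Here we must also handle the kernel term and the nonconcave range, and identify the decision function, which enters as a Lagrange multiplier.

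**Results:** Table 1 collects the bounds. The lower bounds concern the standard method, not all possible training algorithms.

| Goal | Setting | Bound in [3] | This work |
|---|---|---|---|
| $\varepsilon$-accuracy | arbitrary data | – | $\Theta(M^4/\varepsilon^2)$ |
| $\varepsilon$-accuracy | dual solution of norm $O(M^{1/3})$ | $O(M^{4.67}/\varepsilon^2)$ | $\Theta(M^{11/3}/\varepsilon^2)$ |
| $\varepsilon$-accuracy | constant margin | $O(M^{4.67}/\varepsilon^2)$ | $O(M^2\log M/\varepsilon^4)$ |
| Rescaled primal objective within a factor 2 | arbitrary data | – | $O(M^3\log M)$ |
| Bayes optimality | Assumption 3, universal kernel | – | sharp threshold at $2\varrho^2M^3/\lambda^2$ |

*Table 1: Total circuit evaluations of the dual method at fixed regularization $\lambda$. The constant $\varrho$ is defined in (5).*

Section 2 introduces the model, and Section 3 states and explains the results. The proofs are in Appendices A and B.

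## 2 Support vector machines

We write $\|\cdot\|$ for the Euclidean or Hilbert–Schmidt norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $t_+=\max\{t,0\}$.

### 2.1 Kernelized support vector machines

Take points $x_1,\dots,x_M$ with labels $y_i\in\{\pm1\}$ and a feature map with $\|\varphi(x)\|=1$. Put $K_{ij}=\langle\varphi(x_i),\varphi(x_j)\rangle$ and $Q_{ij}=y_iy_jK_{ij}$. For $\lambda>0$, the dual program studied in [2, 3] is

$$\max_{\alpha\ge0}\ \mathbf 1^\top\alpha-\tfrac12\alpha^\top(Q+\lambda I)\alpha. \tag{1}$$

Its solution $\alpha^\star$ defines $w^\star=\sum_i\alpha_i^\star y_i\varphi(x_i)$ and the decision function $h^\star(x)=\langle w^\star,\varphi(x)\rangle$. By duality, $w^\star$ minimizes

$$P(w)=\|w\|^2+\frac1\lambda\sum_i\big(1-y_i\langle w,\varphi(x_i)\rangle\big)_+^2,$$

and

$$B^\star:=\min_wP(w)=\mathbf 1^\top\alpha^\star=\|w^\star\|^2+\lambda\|\alpha^\star\|^2. \tag{2}$$

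The number $B^\star$ measures how hard the data are to fit. It is always at most $M/\lambda$, and it is bounded independently of $M$ for data separable with a constant margin.

### 2.2 Quantum support vector machines

For a QSVM, $\varphi(x)=|\psi(x)\rangle\langle\psi(x)|$, and the kernel is $|\langle\psi(x)|\psi(x')\rangle|^2$. One circuit evaluation returns a Bernoulli variable with this mean. The estimate $K_R$ is symmetric, has ones on the diagonal, and has independent entries $\mathrm{Bin}(R,K_{ij})/R$ above it. It costs $R_{\rm tot}=RM(M-1)/2$ evaluations.

The *noisy dual* is (1) with $Q$ replaced by the corresponding matrix $Q_R$. It may be nonconcave or unbounded. A *KKT point* is a vector $\alpha_R\ge0$ at which the gradient is nonpositive and vanishes on the support of $\alpha_R$. Every local maximizer is a KKT point. It defines

$$w_R=\sum_i\alpha_{R,i}y_i\varphi(x_i),\qquad h_R(x)=\langle w_R,\varphi(x)\rangle.$$

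We call $h_R$ *$\varepsilon$-accurate* if $|h_R-h^\star|\le\varepsilon$ on the training set.

Evaluating $h_R(x)$ with $R'$ fresh shots per term adds a centered subgaussian error with variance proxy $\|\alpha_R\|^2/(4R')$. In [3] this error is included, with $R'=R$. Theorem 1 holds with either convention.

## 3 Analytical complexity

### 3.1 Accuracy of the decision function

Let $R^\star(M,B,\varepsilon)$ be the least $R_0$ with the following property. For every $R\ge R_0$, every quantum feature map and every data set with $B^\star\le B$, with probability at least $2/3$, the noisy dual has a maximizer and all its maximizers are $\varepsilon$-accurate.

**Theorem 1.** *For each $\lambda>0$ there are constants $c,C,B_0,\varepsilon_0>0$ such that, for $B_0\le B\le M$ and $\varepsilon\le\varepsilon_0$,*

$$c\,\min\Big\{\frac{MB}{\varepsilon^2},\frac{B^3}{\varepsilon^4}\Big\}\le R^\star(M,B,\varepsilon)\le C\,\min\Big\{\frac{MB}{\varepsilon^2},\frac{B^3\log M}{\varepsilon^4}\Big\}. \tag{3}$$

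*Moreover, $R\ge CM(1+\|\alpha^\star\|^2/\varepsilon^2)$ suffices for any individual data set. The upper bounds hold for every KKT point.*

The first three rows of Table 1 follow from this theorem and (2). For the second row, the lower bound uses $B=M^{2/3}$. The condition $\|\alpha^\star\|=O(M^{1/3})$ is the only consequence of the noisy halfspace assumption that the proof in [3] uses.

At fixed $\lambda$, no sequence of data sets has exponent above $4$. The exponents between $4.5$ and $4.8$ fitted in [3] therefore cannot persist as $M$ grows.

The lower bound comes from points lying exactly on the margin. Noise can raise their coefficients but cannot lower them, so unbiased shots create a bias that accumulates over many points.

### 3.2 Generalization

A classifier can be good without being close to $h^\star$. The next result holds for every feature map and does not require concavity.

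**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $M\ge3$, $\lambda>0$, $t\in(0,1]$ and*

$$R\ge\frac{C\,B^\star\log M}{\lambda t^2}. \tag{4}$$

*With probability at least $1-1/M$, the noisy dual has a maximizer, and for every KKT point there is a scalar $a\ge1$ with $P(aw_R)\le(1+t)B^\star$.*

Rescaling does not change the predicted labels, so bounds on the test error in terms of $P$ carry over. For example, fix a number $B$ and draw the data independently. Apply the Rademacher bound [18] to the squared hinge loss truncated at one. Outside an event of probability $p+1/M$, if $B^\star\le B$ and (4) holds, the test error is at most

$$(1+t)\frac{\lambda B}{M}+O\bigg(\sqrt{\frac{B+\log(1/p)}{M}}\bigg).$$

The same argument gives this bound with $t=0$ for the noiseless machine. When $\lambda$ is proportional to $M$, as in [4], and $t$ is fixed, one shot per entry satisfies (4) for all large $M$.

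### 3.3 The exact threshold

For data with label noise, (4) asks for about $M/\lambda^2$ shots per entry, up to a logarithm. We now determine what happens at this scale.

**Assumption 3.** The pairs $(x_i,y_i)$ are independent samples from a fixed distribution. The inputs have law $\mu$ on a compact metric space, and $\eta(x)=\Pr(y=1\mid x)$ lies in $[\eta_0,1-\eta_0]$ for some $\eta_0>0$. The feature map and its number of qubits may depend on $M$, and its kernel $k_M$ converges uniformly to a continuous kernel $k$.

We call $k$ *universal* if the functions $k(\cdot,x)$ span a dense subspace of $L^2(\mu)$. As an example, encode each coordinate of $x\in[0,1]^d$ in $n$ qubits, each in the state $R_y(2x_j/\sqrt n)|0\rangle$, and let $n\to\infty$ arbitrarily slowly. The kernels converge to the universal kernel $e^{-\|x-x'\|^2}$.

The variance of one shot is described by $S(x,x')=k(x,x')(1-k(x,x'))$. We write $(Sq)(x)=\int S(x,x')q(x')\,d\mu(x')$. Let $Z$ be standard normal, and let $y=\pm1$ be independent of it with $\Pr(y=1)=\eta$. Define

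$$\omega(\eta)=\min_t\mathbb E(Z-yt)_+^2,\qquad \varrho=\sup_{q\ge0,\ \int q\,d\mu=1}\int\sqrt{\omega(\eta)\,q\,Sq}\;d\mu. \tag{5}$$

We have $0<\omega\le1/2$. A function of the same form governs the existence of the logistic maximum likelihood estimator [17]. For $s\ge0$, set

$$g(\eta,h,s)=\mathbb E(1-yh+\sqrt s\,Z)_+^2,\qquad G(\eta,s)=\min_hg(\eta,h,s),$$

and let $H(\eta,s)$ be the minimizing $h$. Finally, for $\kappa\ge0$ and integrable $q\ge0$, put

$$F(q)=\int\Big(\sqrt{q\,G(\eta,\kappa Sq)}-\frac q2\Big)d\mu. \tag{6}$$

**Theorem 4.** *Let Assumption 3 hold. Let $M\to\infty$ and $R\to\infty$, with $\lambda$ bounded away from zero, $\lambda=o(M)$, and*

$$\frac{M}{\lambda^2R}\to\kappa\in[0,\infty].$$

*Put $\kappa_c=1/(4\varrho^2)$.*

*(a) If $\kappa>\kappa_c$, the noisy dual is unbounded with probability tending to one.*

*(b) If $\kappa>\kappa_c/2$, the matrix $Q_R+\lambda I$ has a negative eigenvalue with probability tending to one.*

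*(c) Suppose that $\kappa<\kappa_c$ and that $k$ is universal. Then $V=\sup F$ is finite, and $\kappa Sq_n$ converges in measure to the same function $s^\star$ along every maximizing sequence $q_n$. With probability tending to one the noisy dual has a maximizer, and $\lambda/M$ times its optimal value converges to $V$ in probability. Uniformly over all global maximizers,*

$$\int\min\big\{|h_R-H(\eta,s^\star)|,1\big\}\,d\mu\to0\quad\text{in probability}, \tag{7}$$

*and the test error of $\operatorname{sign}h_R$ converges in probability to the Bayes error.*

The threshold is thus at

$$R_c=\frac{4\varrho^2M}{\lambda^2}.$$

Suppose, for instance, that the labels follow a deterministic rule and are flipped with probability $\eta_0$, and that $S1$ equals a constant $\bar S$. Then Cauchy–Schwarz gives $R_c=4\omega(\eta_0)\bar SM/\lambda^2$.

Theorem 4 has three consequences.

*Concavity is not the relevant condition.* Between $R_c$ and $2R_c$ the program is nonconcave, yet its maximizers classify optimally.

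*Shot noise acts as a change of loss function.* By (7), it smooths the squared hinge loss with a Gaussian of variance $s^\star(x)$. The proof with $\kappa=0$ also covers the exact program and gives $h^\star\to2\eta-1$. Lemmas 6 and 7 show that $H(\eta,s^\star)$ has the same sign as $2\eta-1$, and that it has strictly larger modulus wherever $\eta\ne1/2$ and $\kappa S1>0$. The error in the decision function therefore persists while the excess test error vanishes.

*Regularization can replace shots.* The number $R$ may grow arbitrarily slowly, provided $\lambda$ exceeds $2\varrho\sqrt{M/R}$ by a fixed factor larger than one.

In part (c) we have $\|\alpha_R\|^2=O(R)$, so the noise of prediction is negligible once $R'/R\to\infty$.

## 4 Conclusion

The cost of the standard QSVM depends on what is asked of it. At fixed regularization, reproducing the noiseless decision function takes $\Theta(M^4/\varepsilon^2)$ circuit evaluations in the worst case. Nearly matching its primal objective takes $O(M^3\log M)$. Under Assumption 3 with a universal kernel, an explicit multiple of $M^3$ separates an unbounded program from a Bayes optimal classifier.

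Some questions remain. There is a logarithmic gap in the second term of (3). For kernels that are not universal, part (a) bounds the threshold from below, but its exact value is unknown. Part (c) describes global maximizers, and we do not show that they can be computed efficiently in the nonconcave range.

## A Rigorous analysis for arbitrary data

Write $E=Q_R-Q$ and $N(\alpha)^2=\alpha^\top(Q+\lambda I)\alpha$.

### A.1 Bounds on the noise

**Lemma 5.** *There is an absolute constant $C$ such that, for $M\ge3$, each of the following holds with probability at least $1-1/M$.*

*(i) $\|E\|_{\rm op}\le C\sqrt{M/R}$.*

*(ii) For all $u,v$, we have $|u^\top Ev|\le\tau(\|u\|_1\|v\|+\|u\|\|v\|_1)$, where $\tau=C\sqrt{(\log M)/R}$.*

*Proof.* For fixed unit vectors, Hoeffding's inequality gives $\Pr(|u^\top Ev|>t)\le2e^{-Rt^2}$. The unit sphere in $\mathbb R^j$ has a $1/4$-net of size at most $9^j$, and this proves (i). A further union bound over supports shows that all $j\times l$ submatrices simultaneously have norm at most $C\sqrt{(j+l)(\log M)/R}$.

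As in [19], sort the entries of $u\ne0$ by modulus and cut them into blocks $u_1,u_2,\dots$ of size $j=\lceil\|u\|_1^2/\|u\|^2\rceil$. Then

$$\sum_i\|u_i\|\le\|u\|+\|u\|_1/\sqrt j\le2\|u\|,\qquad \sqrt j\,\|u\|\le\sqrt2\,\|u\|_1.$$

Do the same for $v$ and sum the submatrix bounds. This proves (ii). ∎

### A.2 Justification of Theorem 2

Optimality gives $(Q+\lambda I)\alpha^\star\ge\mathbf 1$ and $N(\alpha^\star)^2=B^\star$. Every $u\ge0$ therefore satisfies

$$\|u\|_1\le u^\top(Q+\lambda I)\alpha^\star\le\sqrt{B^\star}\,N(u),\qquad\|u\|\le N(u)/\sqrt\lambda. \tag{8}$$

Put $\zeta=\tau\sqrt{B^\star/\lambda}$ and suppose that $\zeta\le1/8$. On the event of Lemma 5(ii),

$$|u^\top Ev|\le2\zeta N(u)N(v)\qquad(u,v\ge0). \tag{9}$$

The noisy quadratic form is thus at least $(1-2\zeta)N^2$ on the orthant, and a maximizer exists. A KKT point $\alpha$ satisfies $\alpha^\top(Q_R+\lambda I)\alpha=\|\alpha\|_1$, so

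$$N(\alpha)\le\sqrt{B^\star}/(1-2\zeta). \tag{10}$$

Let $\theta=\tau\|\alpha\|\le\zeta/(1-2\zeta)$ and $\xi=((1-\theta)\mathbf 1-Q\alpha)_+$. Since $\mathbf 1-Q\alpha\le\lambda\alpha+E\alpha$,

$$\|\xi\|^2+\theta\|\xi\|_1=\xi^\top(\mathbf 1-Q\alpha)\le\lambda\|\xi\|\|\alpha\|+\theta\|\xi\|_1+\tau\|\xi\|\|\alpha\|_1.$$

By (8), this gives $\|\xi\|/\sqrt\lambda\le\sqrt\lambda\|\alpha\|+\zeta N(\alpha)$. Hence

$$P\Big(\frac{w_R}{1-\theta}\Big)=\frac{\|w_R\|^2+\|\xi\|^2/\lambda}{(1-\theta)^2}\le\frac{(1+\zeta)^2N(\alpha)^2}{(1-\theta)^2}\le\Big(\frac{1+\zeta}{1-3\zeta}\Big)^2B^\star\le(1+18\zeta)B^\star.$$

Condition (4) ensures $\zeta\le t/18$. ∎

### A.3 Justification of the upper bounds in Theorem 1

Let $\alpha_R$ be a KKT point and put $d=\alpha_R-\alpha^\star$. Adding the first-order inequalities of the two programs gives

$$\|w_R-w^\star\|^2+\lambda\|d\|^2\le-d^\top E\alpha_R. \tag{11}$$

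Also $|h_R(x)-h^\star(x)|\le\|w_R-w^\star\|$ for every $x$.

If $\|E\|_{\rm op}\le\lambda/2$, the noisy dual is strongly concave. The right side of (11) is then at most $\lambda\|d\|^2/2+\|E\|_{\rm op}\|\alpha^\star\|\|d\|$, so

$$\|d\|\le\frac2\lambda\|E\|_{\rm op}\|\alpha^\star\|,\qquad\|w_R-w^\star\|\le\frac{\|E\|_{\rm op}\|\alpha^\star\|}{\sqrt{2\lambda}}. \tag{12}$$

Lemma 5(i) now gives the bound for an individual data set. With (2), it gives the first term in (3).

If instead $\zeta\le1/8$, then (9) and (10) bound the right side of (11) by $12\zeta B$. Requiring $\zeta\le\varepsilon^2/(12B)$ gives the second term.

Prediction with $R'=R$ adds $O(\|\alpha_R\|\sqrt{(\log M)/R})$ uniformly over the training set, with high probability. By (12) or (10), this is $O(\varepsilon)$ in both cases. ∎

### A.4 Justification of the lower bound in Theorem 1

Let $\gamma>0$ be a small constant, fixed at the end. Until then, implied constants depend only on $\lambda$. Take integers $b,n,R$, put $\sigma=\sqrt{b/R}$ and $e=\sigma\sqrt n$, and suppose that

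$$\gamma^{-2}\le b\le\gamma^2n,\qquad e\le\gamma,\qquad n\sigma\le\gamma b. \tag{13}$$

**The instance.** There are $b$ points $I_-$ with label $-1$. There are two groups $I_+$ and $I_0$ of $n$ points each, and one probe point, all with label $+1$. Set

$$\ell=\tfrac12+\lambda,\qquad m=\frac{n-b}{n+b+2\ell},\qquad a_+=\frac{1-m}{\ell},\qquad a_-=\frac{1+m}{\ell},$$

$$\theta=\frac{1-m}{ba_-},\qquad\theta'=\frac{2-m}{ba_-}.$$

Then $a_+=\Theta(b/n)$, $a_-=\Theta(1)$, $\theta=O(1/n)$ and $\theta'=O(1/b)$. All off-diagonal kernel entries equal $1/2$, with three exceptions:

- between $I_0$ and $I_-$ they equal $1/2-\theta$;
- between the probe and $I_-$ they equal $1/2-\theta'$;
- between the probe and $I_0$ they equal $1/2+1/(10\sqrt n)$.

The entrywise square root of $K$ differs from $2^{-1/2}\mathbf 1\mathbf 1^\top+(1-2^{-1/2})I$ in operator norm by at most

$$\theta\sqrt{nb}+\theta'\sqrt b+\tfrac1{10}=\tfrac1{10}+O(\gamma).$$

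It is therefore a Gram matrix of unit vectors, and $K$ is a quantum kernel matrix.

Substitution shows that $\alpha^\star$ equals $a_\pm$ on $I_\pm$ and zero elsewhere. The points of $I_0$ have margin $1$, and the probe has margin $2$. In particular, $B^\star=O(b)$ and $\|\alpha^\star\|^2=O(b)$.

We pad the data to size $M$ with positively labeled copies of one state orthogonal to all the others. This block is noiseless, decouples, and adds at most $1$ to $B^\star$.

**The noise.** With probability $1-O(1/n)$, Lemma 5(i) gives $\|E\|_{\rm op}=O(e/\sqrt b)=O(\gamma)$. Put $\xi=-E\alpha_R$. By (12), the norms of $d$, $\xi$ and $w_R-w^\star$ are $O(e)$, and $\|Ed\|=O(\gamma e)$. In particular, the coefficient of the probe remains zero.

Since $\alpha^\star$ vanishes on $I_0$, the variables $(E\alpha^\star)_i$ with $i\in I_0$ are independent. They are centered, with variance $\Theta(\sigma^2)$ and fourth moment $O(\sigma^4)$. Their negative parts thus have mean $\Theta(\sigma)$. The sum of $(E\alpha^\star)_i$ over $I_+$ is centered and has variance $O(n\sigma^2)$. By Chebyshev's inequality and the bound on $Ed$, with probability $1-O(\gamma^2)$,

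$$\sum_{I_0}(\xi_i)_+\ge cn\sigma,\qquad\Big|\sum_{I_+}\xi_i\Big|=O(\gamma n\sigma). \tag{14}$$

**The response.** Let $A_-,A_+,A_0$ be the sums of $d_i$ over the three groups, and put $u=(A_++A_0-A_-)/2$. Then $A_0\ge0$, both $A_0$ and $|A_+|$ are $O(n\sigma)$, and $|A_-|=O(e\sqrt b)$.

On $I_+$ we have $(Qd)_i=u+d_i/2$, so $|u|=O(e)$. It follows that

$$A_++A_0=2u+A_-=O(\gamma n\sigma). \tag{15}$$

Complementary slackness on $I_+$ reads $(a_++d_i)(\xi_i-u-\ell d_i)=0$. Summing it gives

$$u(na_++A_+)=a_+\Big(\sum_{I_+}\xi_i-\ell A_+\Big)+O(n\sigma^2).$$

By (13), $\sigma/a_+=O(\gamma)$, so $|A_+|\le na_+/2$. With (14) and (15), this yields

$$|u|\le2\ell A_0/n+O(\gamma\sigma).$$

On $I_0$ the KKT conditions read $\ell d_i=(\xi_i-u-\theta A_-)_+$, and $\theta A_-=O(\gamma\sigma)$. Summing gives $3\ell A_0\ge(c-O(\gamma))n\sigma$. The error at the probe is therefore

$$u+\theta'A_-+\frac{A_0}{10\sqrt n}\ge\Big(\frac{c}{30\ell}-O(\gamma)\Big)e\ge c'e.$$

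Prediction noise at the probe has standard deviation $O(\sigma)=O(\gamma^2e)$ and does not affect this conclusion.

**The parameters.** Fix $\gamma$ sufficiently small and put

$$e_0=4\varepsilon/c',\qquad b=\lfloor\gamma^3B\rfloor,\qquad n=\big\lfloor\min\{M/3,\ \gamma^2b^2/e_0^2\}\big\rfloor,\qquad R=\lceil bn/e_0^2\rceil.$$

For $B\ge B_0$ and $\varepsilon\le\varepsilon_0$, conditions (13) hold. We also have $2n+b+1\le M$, $B^\star\le B$ and $e\ge e_0/2$. The error thus exceeds $\varepsilon$ with probability greater than $1/3$, and $R$ has the order of the left side of (3). ∎

## B Rigorous analysis of the threshold

We take $\kappa<\infty$ unless stated otherwise. All integrals are with respect to $\mu$.

### B.1 The limiting problem

**Lemma 6.** *For $\eta\in[\eta_0,1-\eta_0]$, the following hold.*

*(i) $H$ is well defined and continuous, and it is $(2/\eta_0)$-Lipschitz in $\sqrt s$. It has the sign of $H(\eta,0)=2\eta-1$. If $s>0$ and $\eta\ne1/2$, then $|H|>|2\eta-1|$.*

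*(ii) $G$ is increasing and strictly concave in $s$, with $G(\eta,0)=4\eta(1-\eta)$. For $s>0$, we have $\partial_sG=\Pr(1-yH+\sqrt sZ>0)$ and $s\,\partial_sG<G$.*

*(iii) $\sqrt{\omega s}\le\sqrt G\le1+\sqrt{\omega s}$.*

*Proof.* The function $g$ is continuous, and it is strictly convex and coercive in $h$. So $H$ exists and is continuous. Write $\sigma=\sqrt s$ and $\chi(r)=\mathbb E(r+\sigma Z)_+$. The equation for $H$ is

$$\eta\,\chi(1-H)=(1-\eta)\,\chi(1+H). \tag{16}$$

For $\sigma>0$, the ratio $\chi(r)/r$ strictly decreases on $r>0$. If $\eta>1/2$, the left side of (16) therefore exceeds the right side at $2\eta-1$, and so $H>2\eta-1$. The other cases follow by symmetry.

Put $T=1-yH+\sigma Z$ and $p=\Pr(T>0)$. One of $1\pm H$ is positive, so $p\ge\eta_0/2$. We have $\partial_h^2g=2p$ at $H$ and $|\partial_h\partial_\sigma g|\le2$. Implicit differentiation gives the Lipschitz bound.

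Gaussian integration by parts and (16) give $\partial_sG=p$ and $G=\mathbb ET_++sp$. Moreover,

$$\mathbb ET_+=2\min_h\max\{\eta\chi(1-h),\ (1-\eta)\chi(1+h)\},$$

which is positive and strictly increasing in $\sigma$. Since $\partial_s\mathbb ET_+=-s\,\partial_s^2G$, this proves (ii).

For (iii), write $h=\sigma t$ and use $v_+\le(1+v)_+\le1+v_+$. ∎

Part (iii) implies

$$F(q)\le\sqrt r-\big(\tfrac12-\sqrt\kappa\,\varrho\big)r,\qquad r=\textstyle\int q. \tag{17}$$

**Lemma 7.** *Let $\kappa<\kappa_c$ and $c_0=\eta_0(1-\eta_0)$. Then $V<\infty$ and*

$$\sqrt{c_0}\int(\sqrt{c_0}-\sqrt q)_+\le V-F(q). \tag{18}$$

*Along every maximizing sequence, $\kappa Sq$ converges in measure to the same limit $s^\star$, and $s^\star\ge\kappa c_0S1$.*

*Proof.* By (17), $V$ is finite, and $\int q$ is bounded on near-maximizers. So is $\kappa Sq$, because $S\le1/4$.

Replacing $q$ by $\max\{q,c_0\}$ can only increase $Sq$. Since $G\ge4c_0$, it increases $F$ by at least the left side of (18). This proves (18).

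Take two near-maximizers $q,q'$, with $s=\kappa Sq$ and $s'=\kappa Sq'$. Put

$$D=G\big(\eta,\tfrac{s+s'}2\big)-\tfrac12G(\eta,s)-\tfrac12G(\eta,s').$$

Concavity of the geometric mean and boundedness of $G$ on this range give

$$F\big(\tfrac{q+q'}2\big)\ge\tfrac12F(q)+\tfrac12F(q')+c\int\sqrt q\,D.$$

By (18), $\int D\to0$ as $F(q),F(q')\to V$. Strict concavity and compactness then force $s-s'\to0$ in measure, which gives the common limit. Its lower bound follows from (18). ∎

### B.2 Reduction to Gaussian noise

From now on $\alpha$ denotes $\lambda$ times the dual variable. Put $W=(Q-Q_R)/\lambda$. The objective, multiplied by $\lambda/M$, becomes

$$J(\alpha)=\frac1M\Big(\mathbf 1^\top\alpha-\frac12\|\alpha\|^2+\frac12\alpha^\top W\alpha-\frac1{2\lambda}\alpha^\top Q\alpha\Big).$$

By Lemma 5(i), $\|W\|_{\rm op}$ is bounded by a constant with probability tending to one.

A *$\delta$-partition* consists of finitely many cells, indexed by $a$, with masses $\mu_a>0$ summing to one, together with symmetric numbers $S_{ab}>0$. We require that $\eta$ varies by at most $\delta$ on each cell, and that $|\sqrt S-\sqrt{S_{ab}}|\le\delta$ on each pair of cells. By uniform continuity, such partitions exist and can refine any given finite partition.

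Let $\alpha_a\in\mathbb R^M$ be the restriction of $\alpha$ to cell $a$, and let $q_\alpha$ be the step function with values $\|\alpha_a\|^2/(\mu_aM)$. For a step function $q$, define the step function $\bar s$ by $\bar s_a=\kappa\sum_bS_{ab}\mu_bq_b$. Minkowski's inequality gives

$$\big|\sqrt{\bar s}-\sqrt{\kappa Sq}\big|\le\delta\Big(\kappa\int q\Big)^{1/2}. \tag{19}$$

We write $X=o_\delta$ if $\lim_{\delta\to0}\limsup_{M\to\infty}\Pr(|X|>t)=0$ for every $t>0$. If $X$ does not depend on the partition, this is convergence to zero in probability.

Let $A$ be a symmetric centered Gaussian matrix, independent of the data, with independent entries of variance $1$ above the diagonal and $2$ on it. For $x_i$ in cell $a$ and $x_j$ in cell $b$, put $(W_\delta)_{ij}=\sqrt{\kappa S_{ab}/M}\,A_{ij}$. We claim that there is a coupling with

$$\|W-W_\delta\|_{\rm op}=o_\delta. \tag{20}$$

As $R\to\infty$, the quadratic Wasserstein distance between $\sqrt R\,(\mathrm{Bin}(R,p)/R-p)$ and $\mathcal N(0,p(1-p))$ tends to zero uniformly in $p\in[0,1]$. Indeed, along any convergent sequence of values of $p$, Lindeberg's theorem gives weak convergence and the second moments converge.

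Given the data, couple the entries independently. For large $M$, the off-diagonal entries of $\sqrt M(W-W_\delta)$ are centered, with second moment $O(\delta^2)$ and bounded sixth moment. Their fourth moments are therefore $O(\delta)$. Latała's theorem [20] states that a matrix with independent centered entries satisfies

$$\mathbb E\|X\|_{\rm op}\le C\Big[\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EX_{ij}^4\Big)^{1/4}\Big].$$

Applied to each triangular half of $W-W_\delta$, it gives $O(\delta^{1/4})$. The diagonal is negligible, so (20) follows.

### B.3 Constructing good dual vectors

**Lemma 8.** *Fix a $\delta$-partition and a positive step function $q$. Let $\beta(x,y,z)$ be measurable, bounded at $z=0$, and uniformly Lipschitz in $z$. Suppose that, with $z=Z$,*

$$\mathbb E[\beta1_{y=1}\mid x]=\mathbb E[\beta1_{y=-1}\mid x]>0,\qquad\mathbb E[(\partial_z\beta)^2\mid x]<\mathbb E[\beta^2\mid x]=q(x).$$

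*For every $t>0$, with probability tending to one there is a vector $\alpha$, nonnegative if $\beta$ is, for which*

$$\frac{\mathbf 1^\top\alpha}M,\qquad\frac{\|\alpha\|^2}M,\qquad\frac{\alpha^\top W_\delta\alpha}{2M},\qquad\frac{\alpha^\top Q\alpha}M$$

*are within $t$ of $\mathbb E\beta$, $\int q$, $\mathbb E[\sqrt{\bar s}\,Z\beta]$ and $0$, respectively.*

*Proof.* **Revealing $A$.** Choose a bounded number of orthonormal vectors $e_1,e_2,\dots$, each determined by the data and by what has been revealed so far. Let $\Pi_l$ project onto the span of $e_1,\dots,e_l$. At step $l$, reveal $Ae_l$ and a fresh standard Gaussian vector $\tilde g_l$, and put

$$g_l=(I-\Pi_l)Ae_l+\Pi_l\tilde g_l.$$

Given the past, the compression of $A$ to the range of $I-\Pi_{l-1}$ is again a Gaussian matrix of the same type, by orthogonal invariance. Hence the $g_l$ are independent standard Gaussian vectors, independent of the data.

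For $j<l$ we have $e_l^\top Ae_j=e_l^\top g_j$. The variables $e_l^\top Ae_l$ and $e_j^\top g_l$ with $j\le l$ are $O_P(1)$. Define a linear map by $\Gamma e_l=g_l$. For $u,v$ in the span of the $e_l$, we obtain

$$u^\top Av=u^\top\Gamma v+v^\top\Gamma u+O_P(1)\|u\|\|v\|. \tag{21}$$

**The iteration.** Start from an independent standard Gaussian vector $Z^0=g_0$. Given $Z^j$, set $\alpha_i^j=\beta(x_i,y_i,Z_i^j)$. Extend the list of $e_l$ by one vector per cell, so that its span contains every $\alpha_a^j$. Put

$$u_a^j=\sum_b\sqrt{S_{ab}}\,\alpha_b^j,\qquad Z_i^{j+1}=\frac{(\Gamma u_a^j)_i}{\|u_a^j\|}\quad\text{for $x_i$ in cell $a$}.$$

On each cell, $Z^j$ is a combination of the $g_l$ with a unit coefficient vector. The law of large numbers holds uniformly over these coefficients, which range over a compact set of fixed dimension. In particular,

$$\|u_a^j\|^2/M\to T_a:=\sum_bS_{ab}\mu_bq_b>0.$$

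Let $\rho_a^j$ be the inner product of the coefficient vectors of $Z^{j+1}$ and $Z^j$ on cell $a$. For standard normals $Z,Z'$ with correlation $\rho$, Hermite expansion and $1-\rho^n\le n(1-\rho)$ give

$$\tfrac12\mathbb E(f(Z)-f(Z'))^2\le(1-\rho)\,\mathbb Ef'(Z)^2.$$

By assumption, there is $\vartheta<1$ such that the mean of $(\partial_z\beta)^2$ on each cell $b$ is at most $\vartheta q_b$. For $j\ge1$, it follows that

$$T_a(1-\rho_a^j)=\frac{\|u_a^j-u_a^{j-1}\|^2}{2M}+o_P(1)\le\vartheta\sum_bS_{ab}\mu_bq_b(1-\rho_b^{j-1})+o_P(1).$$

Thus $\max_a(1-\rho_a^j)\le2\vartheta^j+o_P(1)$, and $\|Z^{j+1}-Z^j\|^2/M\le4\vartheta^j+o_P(1)$. By (21),

$$\frac{(\alpha^j)^\top W_\delta\alpha^j}{2M}=\frac1M\sum_i\sqrt{\bar s(x_i)}\,Z_i^{j+1}\alpha_i^j+o_P(1)=\mathbb E[\sqrt{\bar s}\,Z\beta]+O(\vartheta^{j/2})+o_P(1).$$

For a large fixed $j$, the vector $\alpha^j$ meets the first three requirements.

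**Removing the kernel term.** Round the coefficient vectors of $Z^j$ to a fine fixed net of unit vectors. This changes the first three quantities arbitrarily little. For each of the finitely many choices from the net, the resulting $Z_i$ are independent standard normals, independent of the data. By a union bound it suffices to treat one choice. Write $\beta_i=\beta(x_i,y_i,Z_i)$.

Take a second finite partition, with cells $c$ of positive mass, on which $\varphi$ has diameter at most $\delta'$ for large $M$. It exists because $\|\varphi(x)-\varphi(x')\|^2=2-2k_M(x,x')$. In cell $c$, put

$$D_c=\sum_i\beta_iy_i=O_P(\sqrt M),\qquad P_c=\sum_i\beta_i1_{y_i=1}.$$

Here $P_c/M$ converges to a positive constant. Multiply the coefficients with label $+1$ in this cell by $1-D_c/P_c=1+o_P(1)$, and call the result $\alpha$. The first three quantities change by $o_P(1)$.

Let $\bar\varphi_c$ be the mean of $\varphi$ on cell $c$ with weight $\mathbb E[\beta1_{y=1}\mid x]\,d\mu$. The corresponding empirical mean differs from it by $o_P(1)$. Therefore

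$$\sum_i\alpha_iy_i\varphi(x_i)=\sum_i\beta_iy_i\big(\varphi(x_i)-\bar\varphi_{c(i)}\big)+o_P(\sqrt M).$$

The summands on the right are independent and centered, so the expected squared norm of their sum is at most $\delta'^2M\int q$. The squared norm of the left side is $\alpha^\top Q\alpha$. Since $\delta'$ can be chosen arbitrarily small after the net is fixed, Markov's inequality completes the proof. ∎

### B.4 A matching upper bound

For a step function $h$, define

$$L_h(\alpha)=\frac1M\Big(\sum_i\alpha_i(1-y_ih(x_i))-\frac12\|\alpha\|^2+\frac12\alpha^\top W\alpha\Big).$$

**Lemma 9.** *Fix $r,C_0>0$ and a sequence $\tau_M\to0$. There is $c>0$, independent of $\delta$, such that*

$$L_h(\alpha)-\frac1M\sum_i\alpha_iv(x_i)\le\int\Big(\sqrt{q_\alpha\,g(\eta,h,\kappa Sq_\alpha)}-\frac{q_\alpha}2-c\sqrt{q_\alpha}\,v\Big)+o_\delta.$$

*This holds uniformly over $\alpha\ge0$ with $\|\alpha\|^2\le4rM$, over step functions with $|h|\le C_0$, and over $v=0$ or $v=\min\{|\langle w,\varphi(\cdot)\rangle-h|,1\}$ with $\|w\|\le\tau_M\sqrt M$.*

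*Proof.* By (20) we may replace $W$ by $W_\delta$. Condition on the data and first fix $q_\alpha=q$. Compare the Gaussian processes

$$X_\alpha=\tfrac12\alpha^\top W_\delta\alpha,\qquad Y_\alpha=\sum_i\sqrt{\bar s(x_i)}\,Z_i\alpha_i,$$

where the $Z_i$ are independent standard normals. Put $n_a=\|\alpha_a\|^2=\|\alpha_a'\|^2$ and $m_a=\alpha_a^\top\alpha_a'\le n_a$. The two covariances are $\frac\kappa{2M}\sum_{a,b} S_{ab}m_am_b$ and $\frac\kappa M\sum_{a,b} S_{ab}m_an_b$. Hence

$$\mathbb E(Y_\alpha-Y_{\alpha'})^2-\mathbb E(X_\alpha-X_{\alpha'})^2=\frac\kappa M\sum_{a,b}S_{ab}(n_a-m_a)(n_b-m_b)\ge0.$$

This uses only $S_{ab}\ge0$, which matters because $k(1-k)$ need not be positive semidefinite.

The Sudakov–Fernique inequality [21] says that, of two Gaussian processes with the same mean function, the one with larger increment variances has the larger expected supremum. We apply it on the index set of triples $(\alpha,h,v)$, with mean function

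$$\sum_i\alpha_i(1-y_ih(x_i)-v(x_i))-M\sum_a\mu_a\sqrt{q_aU_a}.$$

Here $U_a$ is the conditional mean of $(1-yh-v+\sqrt{\bar s}Z)_+^2$ on cell $a$. Let $\Delta$ be the largest deviation, over $a,h,v$, between

$$\frac1M\sum_{x_i\text{ in cell }a}\big(1-y_ih(x_i)-v(x_i)+\sqrt{\bar s_a}Z_i\big)_+^2$$

and its mean $\mu_aU_a$. By Cauchy–Schwarz on each cell, the supremum of the process built from $Y$ is at most $O(M\sqrt\Delta)$.

The $i$-th summand is $C(1+|Z_i|)$-Lipschitz in both $h(x_i)$ and $\langle w,\varphi(x_i)\rangle$. For fixed $h$, symmetrization and contraction [22] bound the expected supremum over $w$ of the deviation by $O(\tau_M+M^{-1/2})$. A finite net over $h$ then gives $\mathbb E\Delta\to0$.

Since $\operatorname{Var}X_\alpha=O(M)$, Gaussian concentration [21] places the supremum of the process built from $X$ within $O_P(\sqrt M)$ of its conditional mean. That supremum is therefore at most $o_P(M)$.

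To make this uniform in $q$, round each $\sqrt{q_a}$ down to a fine grid by rescaling $\alpha_a$. Every term changes by an arbitrarily small multiple of $M$, because $\|W_\delta\|_{\rm op}=O_P(1)$.

It remains to bound $U_a$. Given $x$, the variable $T=1-yh+\sqrt{\bar s}Z$ is at least $1$ with probability at least $\eta_0/2$. On that event, $T^2-(T-v)^2\ge v$. Writing $\mathbb E_a$ for the mean on cell $a$, we get

$$U_a\le\mathbb E_a\,g(\eta,h,\bar s)-\tfrac{\eta_0}2\mathbb E_av.$$

As $g$ is bounded on the relevant range, $\sqrt{U_a}\le\sqrt{\mathbb E_ag}-c\,\mathbb E_av$. Uniform continuity of $g$ and (19) finish the proof. ∎

### B.5 Justification of Theorem 4

**A lower bound on the value.** For a positive step function $q$, take

$$\beta(x,y,z)=\sqrt{q/G(\eta,\bar s)}\ \big(1-yH(\eta,\bar s)+\sqrt{\bar s}\,z\big)_+.$$

Equation (16) and Lemma 6(ii) verify the hypotheses of Lemma 8. They also give $\mathbb E[\beta(1+\sqrt{\bar s}Z)\mid x]=\sqrt{qG(\eta,\bar s)}$.

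The functional $F$ is continuous in $L^1$, and positive simple functions are dense in its domain. Combine Lemma 8 with (19) and (20). For every integrable $q\ge0$ and every $t>0$, with probability tending to one, there is $\alpha\ge0$ with

$$J(\alpha)\ge F(q)-t,\qquad\|\alpha\|^2/M\le t+\textstyle\int q. \tag{22}$$

**Part (a).** If $\kappa>\kappa_c$, Lemma 6(iii) gives $q$ with $\int q=1$ and $c>0$ such that $F(rq)\ge cr$ for all $r$. For large $r$, (22) gives $\alpha\ge0$ with

$$J(\alpha)>\|\alpha\|/\sqrt M\ge\mathbf 1^\top\alpha/M.$$

The quadratic part of $J$ is positive at $\alpha$, so $J$ is unbounded along its ray.

**Part (b).** Since $\omega\le1/2$, the condition $\kappa>\kappa_c/2$ gives a positive simple function $q$ with $2\int\sqrt{\kappa q\,Sq}>\int q$. For small $t>0$, apply Lemma 8 to

$$\beta=\sqrt q\,\Big(\sqrt{1-t^2}\,z+t\,\frac{1-y(2\eta-1)}{\sqrt{4\eta(1-\eta)}}\Big).$$

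With (19) and (20), it gives $\alpha$ with $\alpha^\top W\alpha>\|\alpha\|^2+\alpha^\top Q\alpha/\lambda$, as required.

If $\kappa=\infty$, run the arguments for (a) and (b) on $W$ scaled down to a finite value above $\kappa_c$. The vectors obtained have $\alpha^\top W\alpha>0$, so undoing the scaling preserves both conclusions.

**Part (c), existence and value.** By (17), we can fix $r$ such that $F(q)\le-1$ whenever $\int q=r$. Consider any $\alpha\ge0$ with $\|\alpha\|^2\le rM$ and $J(\alpha)\ge0$. All estimates below are uniform over these vectors.

We have $\alpha^\top Q\alpha=O_P(\lambda M)=o_P(M^2)$. Together with $k_M\to k$, this gives $M^{-1}\sum_i\alpha_iy_if(x_i)=o_P(1)$ for each $f$ in the span of the functions $k(\cdot,x)$. By universality and Cauchy–Schwarz, the same holds when $f$ is the indicator of a cell.

Put $s=\kappa Sq_\alpha$. Let $h$ be a step function that agrees with $H(\eta,s)$ at one point of each cell. It is bounded independently of $\delta$, and $h-H(\eta,s)$ tends to zero uniformly as $\delta\to0$. The preceding paragraph and Lemma 9 with $v=0$ give

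$$J(\alpha)+\frac{\alpha^\top Q\alpha}{2\lambda M}=L_h(\alpha)+o_\delta\le F(q_\alpha)+o_\delta. \tag{23}$$

Thus, with probability tending to one, $J<0$ at every $\alpha\ge0$ with $\|\alpha\|^2=rM$. The linear part of $J$ is nonnegative on the orthant, so $J$ stays negative further out along each ray. Maximizers therefore exist and satisfy $\|\alpha\|^2\le rM$.

From now on let $\alpha$ be any maximizer. Equations (22) and (23) give

$$J(\alpha)\to V,\qquad L_h(\alpha)=V+o_\delta,\qquad F(q_\alpha)=V+o_\delta,\qquad\frac{\lambda\|w_R\|^2}{M}\to0, \tag{24}$$

where the limits are in probability. The last statement does not involve the partition. We can therefore choose a deterministic $\tau_M\to0$ such that $\|w_R\|\le\tau_M\sqrt M$ with probability tending to one.

**Part (c), the decision function.** Put $D=h_R-h$ and $v=\min\{|D|,1\}$. We first show that $v$ is small where $\alpha$ has mass. Define

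$$u_i=\alpha_iy_i\operatorname{sign}(D(x_i))\,v(x_i).$$

For $t\in(0,1]$, the vector $\alpha+tu$ is nonnegative and has squared norm at most $4rM$. Its function $s'=\kappa Sq_{\alpha+tu}$ satisfies $|\sqrt{s'}-\sqrt s|\le t\sqrt s$. By Lemma 6(i) and $\partial_h^2g\le2$,

$$g(\eta,h,s')\le G(\eta,s')+Ct^2+o_\delta.$$

Since $G\ge4c_0$, Lemma 9 and (24) imply

$$L_h(\alpha+tu)\le V+Ct^2+o_\delta=L_h(\alpha)+Ct^2+o_\delta.$$

The function $L_h$ is quadratic with Hessian norm $O(1/M)$. Hence $u^\top\nabla L_h(\alpha)\le Ct+o_\delta$ for each fixed $t$.

Whenever $\alpha_i>0$, the KKT condition for $J$ gives $M\,\partial_iL_h(\alpha)=y_iD(x_i)$. So

$$u^\top\nabla L_h(\alpha)\ge\frac1M\sum_i\alpha_iv(x_i)^2.$$

Since $t$ is arbitrary, the right side is $o_\delta$. By Cauchy–Schwarz, $M^{-1}\sum_i\alpha_iv(x_i)=o_\delta$ as well.

Now apply Lemma 9 with this $v$, which is admissible because $\|w_R\|\le\tau_M\sqrt M$. With (24), it gives $\int\sqrt{q_\alpha}\,v=o_\delta$. Then (18) gives $\int v=o_\delta$.

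By Lemma 7, (24) and continuity of $H$, we also have $\int|h-H(\eta,s^\star)|=o_\delta$. The integral in (7) is therefore $o_\delta$. It does not depend on the partition, so it tends to zero in probability.

Finally, the excess test error is the integral of $|2\eta-1|$ over the set where $\operatorname{sign}h_R\ne\operatorname{sign}(2\eta-1)$. By Lemma 6(i), $|h_R-H(\eta,s^\star)|\ge|2\eta-1|$ on that set. The excess error is thus at most the integral in (7), and it tends to zero. ∎
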